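# Saturation Orders of Fuzzy Systems with Overlapping Concepts

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fuzzy system whose membership functions are modified Bessel kernels of order $r$ and fixed width differs from a Regularization Network by a normalizing denominator. We determine how much this denominator can improve the approximation of a smooth function of $n$ variables by $N$ rules with free centres. Networks saturate at the order $2r$. We prove that fuzzy systems saturate at the strictly higher order $2r/(1-(2r+1)^{-n})$, and at the order $2r+1/n$ if rule weights are allowed. Both orders are attained, at worst up to logarithmic factors, for instance by linear targets. The corresponding orders in Sobolev norms are also found.

*Key words:* Fuzzy system models, Regularization Networks, Matérn kernels, Saturation, Lattice rules.

## 1 Introduction

Convergence rates for fuzzy systems and normalized radial basis function networks are usually obtained by shrinking the membership functions as rules are added [16], [18]. Ferrari-Trecate and Rovatti [5], [6] let the concepts overlap instead. In [6] they take products of modified Bessel ($MB_r$, or Matérn) kernels of fixed width and prove that a suitable fuzzy estimator is consistent in Sobolev norms. The denominator produced by defuzzification is an obstacle in their analysis, and they introduce a correcting function to cancel it. We ask the opposite question. Can this denominator make a fuzzy system more accurate, in order of magnitude, than every network with the same kernel and the same number of centres? If so, by how much?

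Without the denominator the limit is understood. Smooth targets can be approximated at twice the rate associated with the native space [11]. For product kernels on sparse grids this gives $N^{-2r}$ up to logarithms [7]. Saturation theorems show that the doubled rate is the last one [12], [15], and for univariate splines free knots do not change the saturation order [1]. Rescaled and rational kernel methods are surveyed in [3], and numerical gains from normalizing Matérn bases are reported in [10]. We know of no earlier determination of the order that normalization makes possible.

The main result is that the best order for the fuzzy systems of [6] is

$$2r+\frac{1}{1+(2r+1)+\dots+(2r+1)^{n-1}}.$$

If each rule carries a positive weight, as in [8], the best order is $2r+1/n$. Hence normalization helps in every dimension, and weights help further exactly when $n\ge2$. The lower bounds hold for each individual nondegenerate target, with no condition on the spacing of the centres or the size of the consequents. The unweighted systems that attain the best order are easy to read, since every rule centred in the domain has the value of the target at its centre as its consequent.

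The constructions use several known tools: discretization of an integral representation of the target [4], periodization and averaging over lattice rules [9], [13], Fibonacci lattices [17], and Smolyak truncation [14]. Gaining order through a free auxiliary function has a precedent in geometric curve interpolation [2]. The new ingredients are a differential equation for the density of the centres, a lattice with one generator for every subset of the inputs, and the lower bounds.

Section 2 fixes the setting and recalls the situation for networks. Section 3 states the results and ends with an example. The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

## 2 Preliminaries

Let $C=[0,1]^n$. Fix an integer $r\ge1$, a width $\tau>0$ and a margin $a>0$, and put $Z=[-a,1+a]$ and $m=2r$. Up to a constant factor, the $MB_r$ kernel $g$ is the integrable solution of

$$Lg=\delta,\qquad L=(\tau^{-2}-D^2)^r.$$

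Thus $g(x)=P(|x|)e^{-|x|/\tau}$, where $P$ has degree $r-1$ and positive coefficients. The function $g$ is of class $C^{m-2}$, and it is smooth with bounded derivatives on each half-line. We write $G(x)=\prod_jg(x_j)$, and $L_j$ for $L$ acting on $x_j$.

**Definition 1.** Consider at most $N$ centres $z_i\in Z^n$, not necessarily distinct, with consequents $\beta_i\in\mathbb R$ and weights $w_i>0$ of sum one. A *weighted fuzzy system* is a function

$$\frac{u(x)}{v(x)}=\frac{\sum_iw_i\beta_iG(x-z_i)}{\sum_iw_iG(x-z_i)}.\tag{1}$$

It is a *fuzzy system* if the weights are equal. A *network* is a function $\sum_i\beta_iG(x-z_i)$.

With equal weights, (1) is formula (16) of [6]. Fix an integer $0\le k\le 2r-2$ and $1\le p\le\infty$, and set

$$\|f\|_{k,p}=\sum_{|\alpha|_\infty\le k}\|D^\alpha f\|_{L^p(C)},\qquad s=2r-k\ge2,\qquad q=s+1.$$

The consistency theorem of [6] uses $k=r-1$ and $p=2$. We denote by $E_N^R(f)$, $E_N^F(f)$ and $E_N^W(f)$ the distances in this norm from $f$ to the networks, fuzzy systems and weighted fuzzy systems with at most $N$ centres.

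All targets belong to $C^\infty(C)$. Constants implied by $\lesssim$ and $\asymp$ may depend on the fixed parameters and on the target, but not on $N$, the centres, the weights or the consequents. Bounds containing $\log N$ are meant for $N\ge2$.

The denominator in (1) is $v=G*\mu$, where $\mu=\sum_iw_i\delta_{z_i}$. On $C$ we have $v\gtrsim1$, and $|D^\alpha v|\lesssim1$ for $|\alpha|_\infty\le m-1$. By the Leibniz rule, the *residual* $e=fv-u$ satisfies

$$\|f-u/v\|_{k,p}\asymp\|e\|_{k,p}.\tag{2}$$

For a smooth function $f$ of one variable, define

$$A_fv=L(fv)-fLv,\qquad B_fv=D(A_fv)-mf'Lv.\tag{3}$$

The leading term of $A_f$ is $(-1)^rmf'D^{m-1}$. Hence both operators have order at most $m-1$.

Let $\mathcal K=\ker L$. It consists of the functions $P_1e^{x/\tau}+P_2e^{-x/\tau}$ with polynomials $P_1,P_2$ of degree at most $r-1$. Call a function on an interval *elementary* if it equals $u/v$, where $u,v\in\mathcal K$, $v>0$, and one of the two polynomials of $v$ has degree exactly $r-1$. Constants are elementary, and so is every univariate system (1) between consecutive centres. The lower bounds exclude targets that already have this form.

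**Definition 2.** A target is *nondegenerate* if there is a closed box $Q\subset C$ with nonempty interior such that the target is not elementary on any axis-parallel segment of $Q$.

**Proposition 1.** *Every polynomial that depends on all $n$ variables is nondegenerate. The nondegenerate targets contain a dense open subset of $C^\infty(C)$.*

*Proof.* For a polynomial $f$, choose $Q$ on which no first partial derivative vanishes. Along a segment of $Q$, multiplication by $f$ raises the degrees in $v$, so $fv\notin\mathcal K$.

For the second claim, let $\kappa_1,\dots,\kappa_m$ be a basis of $\mathcal K$. The Wronskian in $x_j$ of the $2m$ functions $\kappa_i,f\kappa_i$ vanishes wherever $f$ is elementary in $x_j$. Its value at the centre of $C$ is a polynomial in the derivatives of $f$, and it is nonzero for $f=x_j^r$. The nonvanishing of these $n$ values is therefore an open and dense condition. $\square$

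### 2.1 Regularization networks

Every Regularization Network built on $N$ samples is a network in the sense of Definition 1. The following benchmark is known in substance [1], [7], [15]. Its proof in the present form is a by-product of the Appendices.

**Theorem 1.** *Every target satisfies $E_N^R(f)\lesssim N^{-s}(\log N)^{ns}$. If $L_jf\not\equiv0$ for some $j$, then $E_N^R(f)\gtrsim N^{-s}$.*

## 3 Fuzzy Approximation and the Saturation Result

Define

$$\sigma_n=\frac{s}{1-q^{-n}}=s+\frac1{1+q+\dots+q^{n-1}}.$$

Equivalently,

$$\sigma_1=q,\qquad \frac1{\sigma_n}=\frac1q\Big(1+\frac1{\sigma_{n-1}}\Big).\tag{4}$$

**Theorem 2.** *Let $f$ be nondegenerate. Then*

a. $E_N^F(f)\gtrsim N^{-\sigma_n}$;

b. $E_N^W(f)\gtrsim N^{-s-\gamma}$ *for each fixed $\gamma>1/n$, and also for $\gamma=1$ when $n=1$.*

In particular, point (a) bounds the error of every Fuzzy Regularized estimate of [6], whatever the sampling points, the noise and the regularization parameter. To attain the bounds, we adapt the density of the centres to the target.

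**Definition 3.** A function $\varphi\in C^\infty[0,1]$ is *balanced* if there is a strictly positive $w\in C^\infty(Z)$ such that $A_\varphi(g*w)=0$ on $[0,1]$. Here $w$ is extended by zero outside $Z$.

**Proposition 2.** *Affine functions are balanced for every $\tau$. A smooth function $\varphi$ whose derivative has no zero on $[0,1]$ is balanced for every $\tau\le\tau_0(\varphi,r,a)$, where $\tau_0>0$.*

The width $\tau$ stays fixed as $N\to\infty$ in both cases.

**Theorem 3.** *Let $f(x)=F(\varphi_1(x_1),\dots,\varphi_n(x_n))$, where the $\varphi_j$ are balanced and $F$ is affine in each variable separately. Then*

a. $E_N^F(f)\lesssim N^{-\sigma_n}(\log N)^{ns}$, *and the logarithm can be omitted for $n\le2$. This is achieved with uniformly bounded consequents, and with $\beta_i=f(z_i)$ whenever $z_i\in C$;*

b. $E_N^W(f)\lesssim N^{-s-1/n}(\log N)^{(n-1)(s+1)}$.

Theorem 3 covers multilinear targets for every width. For small enough width it covers additive and multiplicative models whose components have nonvanishing derivatives. Some structural hypothesis is unavoidable, as the next result shows.

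**Theorem 4.** *Every target satisfies $E_N^W(f)\le E_N^F(f)\lesssim N^{-s}(\log N)^{ns}$. If $\liminf N^sE_N^W(f)=0$, there is a probability measure $\mu$ on $Z^n$ such that $v=G*\mu$ satisfies, in the interior of $C$,*

$$L_j(fv)=fL_jv,\qquad j=1,\dots,n.\tag{5}$$

*In particular, $E_N^W(f)\gtrsim N^{-s}$ if the restriction of $f$ to some axis-parallel line is nonconstant and its derivatives of orders $1,\dots,2r-1$ have a common zero.*

The proof of Theorem 2(a) gives a meaning to the recursion (4). Informally, accuracy $\varepsilon$ forces the first coordinates of the centres to form about $1/h$ groups, where $h=\varepsilon^{1/q}$. Each group must then approximate a slice of the target, in $n-1$ variables, with accuracy $h$.

We close with an example. Take $r=1$, $k=0$ and $f=x_1+\dots+x_n$, so that the membership functions are $e^{-|x-z|/\tau}$. Theorems 1–3 give the following exponents.

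| $n$ | Networks | Fuzzy systems | Weighted fuzzy systems |
|---|---|---|---|
| 1 | 2 | 3 | 3 |
| 2 | 2 | 9/4 | 5/2 |
| 3 | 2 | 27/13 | 7/3 |

For $n=2$ we have $E_N^F(f)\asymp N^{-9/4}$ with no logarithmic loss. The rule base constructed in Appendix A uses about $N^{3/4}$ concepts per input, each shared by about $N^{1/4}$ rules. A full square grid has only $N^{1/2}$ concepts per input, and by Lemma 5 it cannot do better than $N^{-3/2}$.

## 4 Conclusions

Centre of gravity defuzzification raises the saturation order of $MB_r$ kernels from $s$ to $\sigma_n$, and rule weights raise it to $s+1/n$. These exponents are exact. Our bounds leave a logarithmic gap for equal weights when $n\ge3$, and a gap $N^{o(1)}$ for free weights when $n\ge2$. The upper bounds use centres in an arbitrarily thin fixed margin around $C$. We have not characterized all the targets that gain from normalization, since (5) is proved only to be necessary.

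## Appendix A

This Appendix contains the constructions. Fix a smooth cut-off $\chi_0$, equal to one near $[0,1]$ and supported in the interior of $Z$. For every $\kappa$ that is smooth near the support of $\chi_0$,

$$g*L(\chi_0\kappa)=\kappa\quad\text{on }[0,1].\tag{6}$$

**Proof of Proposition 2.** Let $\varphi$ be affine. Then $A_\varphi=-2r\varphi'D(\tau^{-2}-D^2)^{r-1}$, so it suffices that $e^{-|\cdot|/\tau}*w$ be constant on $[0,1]$. This holds for any positive smooth $w$ that equals one on $[0,1]$ and satisfies

$$\int_{-a}^0e^{z/\tau}w\,dz=\int_1^{1+a}e^{(1-z)/\tau}w\,dz=\tau.$$

For the second claim, extend $\varphi$ to $\mathbb R$ with $\varphi'\ne0$ and $\varphi''$ compactly supported. Let $\pi(\xi)=(1-\xi^2)^r$. The Leibniz rule gives

$$\tau^mA_\varphi=\sum_{j=1}^m\frac{\tau^j\varphi^{(j)}}{j!}\,\pi^{(j)}(\tau D).$$

We seek $v=(1-\tau^2D^2)^{1-r}y$ with $y$ bounded. For $j\ge2$ we have $\deg\pi^{(j)}\le2r-2$. Hence $\pi^{(j)}(\tau D)v=\nu_{j,\tau}*y$, where $\nu_{j,\tau}$ is the dilation by $\tau$ of a fixed finite signed measure with exponential tails and total mass $\pi^{(j)}(0)$. The equation $A_\varphi v=0$ becomes

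$$y'=K_\tau y:=\frac1{2r\varphi'}\sum_{j=2}^m\frac{\tau^{j-2}\varphi^{(j)}}{j!}\,\nu_{j,\tau}*y.$$

Put $K_0y=-\varphi''y/(2\varphi')$ and $V_\tau y=\int_0^xK_\tau y$. On the space $C_b^1(\mathbb R)$ we have $\|V_\tau-V_0\|=O(\tau)$. The operator $I-V_0$ is invertible there, as one sees by solving a first-order linear equation. So for small $\tau$ the function $y=(I-V_\tau)^{-1}1$ exists, and it tends in $C^1_b$ to $(\varphi'(0)/\varphi')^{1/2}$ as $\tau\to0$.

Differentiating $y'=K_\tau y$ shows that $y$ is smooth and that $y''$ is bounded uniformly in $\tau$. Thus $w=y-\tau^2y''$ is bounded below by a positive constant for small $\tau$. Since $g*w=\tau^mv$, we have $A_\varphi(g*w)=0$.

It remains to remove the mass outside $Z$. Let $\kappa=g*(w1_{\mathbb R\setminus Z})$. By (6), replacing $w$ with $w1_Z+L(\chi_0\kappa)$ leaves $g*w$ unchanged on $[0,1]$. The added term is exponentially small in $1/\tau$, so positivity on $Z$ is preserved. $\square$

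The next Lemma turns a balanced function into periodic integrands on $\mathbb T=\mathbb R/\mathbb Z$.

**Lemma 1.** *Let $\varphi$ be balanced. There are a smooth map $\psi:\mathbb T\to Z$, taking each value at most twice, and a function $b\in C^\infty(Z)$, equal to $\varphi$ on $[0,1]$, with the following properties. The estimates are uniform in $x\in[0,1]$ and $0\le i\le k$.*

a. *The image of $dt$ under $\psi$ has a density $w$, smooth and positive inside $Z$, with $A_\varphi(g*w)=0$ on $[0,1]$.*

b. *The $l$-th Fourier coefficient in $t$ of $D_x^ig(x-\psi(t))$, or of its product with a fixed smooth function of $t$, is $O((1+|l|)^{-s})$.*

c. *The $l$-th Fourier coefficient of $D_x^i[(\varphi(x)-b(\psi(t)))g(x-\psi(t))]$ is zero for $l=0$ and $O(|l|^{-s-1})$ otherwise.*

*Proof.* Take $w$ from Definition 3 and let $w_*(z)=((z+a)(1+a-z))^{-1/2}$. Let $0\le\chi\le1$ be smooth, equal to one near the endpoints of $Z$, and supported very close to them. Replace $w$ by

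$$(1-\chi)w+\chi w_*+L(\chi_0\kappa),\qquad\kappa=g*(\chi(w-w_*)).$$

By (6), $g*w$ is unchanged on $[0,1]$. The last term tends uniformly to zero as the support of $\chi$ shrinks. So we may assume that $w/w_*$ is smooth and positive on $Z$, and that $\int w=1$.

Put $z(\vartheta)=\frac12+(\frac12+a)\cos\vartheta$. The map $t(\vartheta)=\frac12\int_0^\vartheta(w/w_*)\circ z$ is a diffeomorphism from $\mathbb R/2\pi\mathbb Z$ onto $\mathbb T$. Then $\psi=z\circ t^{-1}$ satisfies (a).

Let $v=g*w$, extend $\varphi$ smoothly, and set $b=L(\chi_0\varphi v)/w$. On $[0,1]$ we have $b=\varphi$ by (a), and $g*(bw)=\varphi v$ by (6). The latter identity is the case $l=0$ of (c).

The functions in (b) are of class $C^{s-2}$ in $t$. They are smooth, with uniformly bounded derivatives, away from at most two points. Integration by parts gives (b). For (c), write

$$(\varphi(x)-b(z))g(x-z)=\frac{b(x)-b(z)}{x-z}\,(x-z)g(x-z).$$

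The quotient is smooth and $xg(x)$ is of class $C^{m-1}$, so one more integration by parts is possible. $\square$

For a finite subgroup $\Lambda\subset\mathbb T^n$, let $\Lambda^\perp=\{l\in\mathbb Z^n:l\cdot t\in\mathbb Z\text{ for all }t\in\Lambda\}$. The average over $\Lambda$ of an absolutely convergent Fourier series is the sum of its coefficients over $\Lambda^\perp$. For $l\ne0$ with support $S=\{j:l_j\ne0\}$, put

$$\omega_0(l)=\prod_{j\in S}|l_j|^{-s},\qquad\omega(l)=\frac{\omega_0(l)}{\min_{j\in S}|l_j|}.$$

**Lemma 2.** *There is a subgroup $\Lambda$ with at most $N$ elements such that*

$$\sum_{l\in\Lambda^\perp\setminus0}\omega(l)\lesssim N^{-\sigma_n}(\log N)^{ns}.$$

*The logarithm can be omitted for $n\le2$. There is also a subgroup with at most $N$ elements for which the corresponding sum of $\omega_0$ is $O(N^{-s}(\log N)^{ns})$.*

*Proof.* Let $T$ be a large integer. For the nonempty sets $Y\subset\{1,\dots,n\}$, choose distinct primes $p_Y\asymp T^{s^{|Y|-1}}$. Let the vector $\xi_Y$ vanish outside $Y$ and have coordinates in $Y$ uniform on $\{1,\dots,p_Y-1\}$, with all choices independent. Let $\Lambda$ be generated by the points $\xi_Y/p_Y$. By the binomial theorem,

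$$|\Lambda|=\prod_Yp_Y\asymp T^{(q^n-1)/s},\qquad N_S:=\prod_{Y\cap S\ne\emptyset}p_Y\asymp T^{(q^n-q^{n-|S|})/s}.$$

A vector $l$ belongs to $\Lambda^\perp$ exactly when $p_Y\mid l\cdot\xi_Y$ for all $Y$. If it has support $S$ and $Y\cap S=\{j\}$, this forces $p_Y\mid l_j$. Hence every $l\in\Lambda^\perp$ with support $S$ satisfies

$$\min_{j\in S}|l_j|\gtrsim T^{q^{n-|S|}}.\tag{7}$$

For each $Y$ that meets $S$, select $j(Y)\in Y\cap S$. The probability that $p_Y\mid l\cdot\xi_Y$ is at most $2/p_Y+1_{\{p_Y\mid l_{j(Y)}\}}$. Let $\theta=1+1/\log T$, and let $X_S$ be the sum of $\prod_{j\in S}|l_j|^{-\theta}$ over the vectors of $\Lambda^\perp$ with support $S$. Multiply the probability bounds and expand the product. Since the primes are distinct,

$$\mathbb E X_S\le(2\zeta(\theta))^{|S|}\prod_{Y\cap S\ne\emptyset}\Big(\frac2{p_Y}+\frac1{p_Y^\theta}\Big)\lesssim\frac{(\log T)^n}{N_S}.$$

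By Markov's inequality, one realization satisfies this bound for all $S$, with a larger constant. Since $\theta\le s$ and $N_S^{s-s/\theta}\lesssim1$,

$$\sum_{l\in\Lambda^\perp,\ \operatorname{supp}l=S}\omega_0(l)\le X_S^{s/\theta}\lesssim N_S^{-s}(\log T)^{ns}.\tag{8}$$

By (7) and (8), the sum of $\omega$ is $O(T^{-q^n}(\log T)^{ns})$. Choosing $T\asymp N^{s/(q^n-1)}$ proves the first claim. The last claim is Korobov's bound [9]. It follows from the proof of (8) by using only $Y=\{1,\dots,n\}$, with $p_Y\asymp T=N$.

For $n=1$, the $N$ equally spaced points give the bound without a logarithm. For $n=2$, let $M\asymp T^s$ be a Fibonacci number, let $M'$ be its predecessor, and let $\Gamma=\{l\in\mathbb Z^2:M\mid l_1+M'l_2\}$. Every nonzero $l\in\Gamma$ satisfies $\max(1,|l_1|)\max(1,|l_2|)\ge M/3$ [17], [13].

Apply this inequality to the points of $\Gamma$ and to their differences. The block $2^i\le|l_1|<2^{i+1}$, $2^j\le|l_2|<2^{j+1}$ then contains $O(2^{i+j}/M)$ points, and none unless $2^{i+j}\gtrsim M$. So the points off the axes contribute to $\sum\omega$ at most a constant times

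$$M^{-1}\sum_{2^{i+j}\gtrsim M}2^{-\min(i,j)}2^{(1-s)(i+j)}\lesssim M^{-s}.$$

The points of $\Gamma$ on the axes are multiples of $M$. Now take $\Lambda^\perp=T\Gamma$. Then $|\Lambda|=T^2M\asymp T^{(q^2-1)/s}$, and

$$\sum_{\Lambda^\perp\setminus0}\omega\lesssim(TM)^{-s-1}+T^{-2s-1}M^{-s}\asymp T^{-q^2}.\qquad\square$$

**Proof of Theorem 3.** It suffices to treat $p=\infty$. Let $\psi_j,b_j$ correspond to $\varphi_j$ as in Lemma 1.

*Point a.* Put $z(t)=(\psi_1(t_1),\dots,\psi_n(t_n))$ and $\beta(z)=F(b_1(z_1),\dots,b_n(z_n))$. The function $\beta$ is bounded and equals $f$ on $C$. Use one rule with centre $z(t)$ and consequent $\beta(z(t))$ for each $t$ in the first group $\Lambda$ of Lemma 2. The residual is the average over $\Lambda$ of

$$\Theta(x,t)=(f(x)-\beta(z(t)))\,G(x-z(t)).\tag{9}$$

Replace the arguments of $F$ one at a time. This writes $\Theta$ as a finite sum of tensor products. In each product, one factor is $(\varphi_j(x_j)-b_j(z_j))g(x_j-z_j)$. Every other factor is $g(x_i-z_i)$ multiplied by $1$, $\varphi_i(x_i)$ or $b_i(z_i)$.

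By Lemma 1, for $|\alpha|_\infty\le k$ the function $D_x^\alpha\Theta(x,\cdot)$ has mean zero and Fourier coefficients $O(\omega(l))$, uniformly in $x$. Lemma 2 and (2) give the result.

*Point b.* First work in one coordinate and omit its index. Let $v_K$ and $u_K$ be the averages of $g(x-\psi(t))$ and $b(\psi(t))g(x-\psi(t))$ over $t\in K^{-1}\mathbb Z/\mathbb Z$. Put $e_K=\varphi v_K-u_K$ and $v=g*w$. Let $d_M$ denote the distance in $W^{k,\infty}(0,1)$ to the networks with $M$ centres. We claim that, for all $K,M\ge1$,

$$d_M(v_K)+d_M(u_K)\lesssim M^{-s},\qquad d_M(e_K)\lesssim K^{-1}M^{-s}.\tag{10}$$

By Lemma 1, the norms of $v_K-v$ and $u_K-\varphi v$ are $O(K^{-s})$, and that of $e_K$ is $O(K^{-s-1})$. The first bound in (10) follows by using $v_M,u_M$ when $M<K$. It is trivial when $M\ge K$.

Since $b=\varphi$ on $[0,1]$, the distribution $Le_K$ has no atoms in $(0,1)$ and equals $A_\varphi(v_K-v)$ there. For $i\le m-1$, the functions $t\mapsto g^{(i)}(x-\psi(t))$ have uniformly bounded variation. Hence $|Le_K|\lesssim1/K$, and so $\|e_K\|_{W^{m,\infty}(0,1)}\lesssim1/K$. Extend $e_K$ with support in $Z$ and the same bound. Then

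$$e_K(x)=\int_Zg(x-z)\,Le_K(z)\,dz.$$

Divide $Z$ into $M$ equal cells. On each cell, replace $g(x-z)$ by its polynomial interpolant in $z$ at $m$ equally spaced nodes. The result is a network with at most $mM$ centres. For the $i$-th derivative in $x$, the interpolation error is $O(M^{-(m-1-i)})$ on the cells containing $x$ and $O(M^{-m})$ on the others. Integrating in $z$ proves (10).

Now take as denominator the tensor product of the functions $v_K$, which has $K^n$ centres. Multiply it by $f$ and substitute $\varphi v_K=u_K+e_K$ in each coordinate. The terms without a factor $e_K$ form a network on the same centres.

In each remaining term, use (10) and telescoping to expand every factor in a series. The $l$-th summand is a network with $O(2^l)$ centres and norm $O(2^{-ls})$, with an extra factor $1/K$ for $e_K$. Keep the products with $l_1+\dots+l_n\le J$. They use $O(2^JJ^{n-1})$ centres and leave an error $O(K^{-1}2^{-Js}J^{n-1})$.

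Choose $K^n\asymp2^JJ^{n-1}\asymp N$, with at most $N$ centres in total. By (2), the quotient has the required error. Finally, give the additional centres weights tending to zero, keeping the numerator fixed. The quotient is then a limit of weighted systems. $\square$

**Proof of the upper bounds in Theorems 1 and 4.** In every coordinate take $\psi,w$ from Lemma 1 for $\varphi(x)=x$. Let $\bar w,\bar\chi_0$ be the tensor powers of $w,\chi_0$. Put $v=G*\bar w$, extend $f$ smoothly, and set

$$\beta=L_1\cdots L_n(\bar\chi_0fv)/\bar w.$$

By (6), the function (9) has mean zero for every $x\in C$. By Lemma 1(b), its $x$-derivatives with $|\alpha|_\infty\le k$ have Fourier coefficients $O(\omega_0(l))$, since multiplication by a smooth periodic function preserves this bound. The last claim of Lemma 2 now applies. For networks, omit $v$ from the definition of $\beta$ and average $\beta(z(t))G(x-z(t))$, whose mean is $f(x)$. $\square$

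## Appendix B

For the lower bounds it suffices, by (2), to consider residuals with $p=1$. We write $\|\cdot\|_Q$ for the norm $\|\cdot\|_{k,1}$ taken over a box $Q$.

Call a family $\mathcal X\subset C^\infty(Q)$ *admissible* if it is compact and none of its members is elementary on an axis-parallel segment. The restrictions of its members to parallel coordinate slices or lines again form an admissible family. All constants below are uniform over the family in question.

In one variable, the *gaps* of a system in an interval $I$ are the components of the interior of $I$ with the centres removed. On each gap $Le=A_fv$, and this function is bounded and Lipschitz there, with uniform constants.

Let $0<h\le1$, and let $\phi\in C_c^\infty(U)$ satisfy $|D^j\phi|\lesssim h^{-j}$ for $j\le m$. Moving up to $k$ derivatives onto $e$ gives

$$\Big|\int e\,L\phi\Big|\lesssim h^{-s}\|e\|_U.\tag{11}$$

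**Lemma 3.** *On a gap $J$ of length at least $h$,*

$$\int_J|Le|\lesssim h^{-s}\|e\|_J+h|J|.$$

*Consequently, with at most $N$ centres,*

$$\sum_{\text{all gaps }J}\int_J|Le|\lesssim h^{-s}\|e\|_I+Nh.\tag{12}$$

*The same holds when $e$ is the error of a network, in which case $Le=Lf$ on the gaps.*

*Proof.* Cut $J$ into intervals $J'$ with lengths in $[h,2h]$. Test $Le$ against a bump of integral one in $J'$. By (11) and the Lipschitz bound, $|Le|\lesssim h^{-s-1}\|e\|_{J'}+h$ on $J'$. Integrate and sum. For (12), note also that the gaps shorter than $h$ have total length at most $(N+1)h$. $\square$

The next Lemma is the place where nondegeneracy is used.

**Lemma 4.** *Let $\mathcal X$ be admissible on an interval $I$. There are no sequences $f_\nu\in\mathcal X$, probability measures $\mu_\nu$ on $Z$ and positive numbers $\rho_\nu\to0$ such that both*

$$\rho_\nu^{-1}A_{f_\nu}(g*\mu_\nu)(x)\qquad\text{and}\qquad\rho_\nu^{-1}\mu_\nu([x-\rho_\nu,x+\rho_\nu])$$

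*tend to zero in measure on $I$.*

*Proof.* Suppose that such sequences exist. Pass to a subsequence with $f_\nu\to f\in\mathcal X$ and $\mu_\nu\to\mu$ weakly. Put $v_\nu=g*\mu_\nu$ and $v=g*\mu$. For $j\le m-1$, the functions $v_\nu^{(j)}$ converge boundedly to $v^{(j)}$ away from the atoms of $\mu$. Thus $A_{f_\nu}v_\nu\to A_fv$ and $B_{f_\nu}v_\nu\to B_fv$ in $L^1(I)$. In particular $A_fv=0$.

By (3),

$$D(A_{f_\nu}v_\nu)=B_{f_\nu}v_\nu+mf_\nu'\mu_\nu.$$

Integrate over $[x,x+\rho_\nu]$ and divide by $\rho_\nu$. The hypotheses imply that these averages of $B_{f_\nu}v_\nu$ tend to zero in measure. They also tend to $B_fv$ locally in $L^1$. Hence $B_fv=0$, and (3) gives $f'\mu=0$ inside $I$.

Since $f$ is not constant, $f'\ne0$ on some open interval. There $Lv=\mu=0$ and $L(fv)=A_fv+fLv=0$, so $v$ and $fv$ belong to $\mathcal K$. The positive measure $\mu$ has mass on at least one side of this interval, so one polynomial of $v$ has degree exactly $r-1$. Thus $f$ is elementary there, a contradiction. $\square$

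**Lemma 5.** *Let $\mathcal X$ be admissible on an interval $I\subset[0,1]$. There is $c>0$ with the following property. If $f\in\mathcal X$, $\varepsilon>0$, and a weighted system has $\|e\|_I\le\varepsilon$, then its gaps of length at most $c^{-1}\varepsilon^{1/q}$ have total length at least $c$.*

*Proof.* Otherwise there is a sequence of counterexamples with $c\to0$. Put $h=\varepsilon^{1/q}$, and call a gap long if its length exceeds $h/c$. Long gaps exist, so $h<c$ and $\rho:=h/\sqrt c\to0$.

By Lemma 3, the integral of $|A_fv|$ over the long gaps is $O(h)=o(\rho)$. The other gaps have total length less than $c$. Moreover, there are at most $c/h$ long gaps. So outside a set of measure at most $c+2\sqrt c$, the interval $[x-\rho,x+\rho]$ lies in a long gap and has no mass. These facts contradict Lemma 4. $\square$

There are at most $N+1$ gaps, so Lemma 5 gives $(N+1)\varepsilon^{1/q}\gtrsim1$. This proves both points of Theorem 2 for $n=1$.

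**Proof of Theorem 2, point a.** We show by induction on $n$ that, uniformly over an admissible family on $Q$ and for all $N\ge1$,

$$\|e\|_Q\gtrsim N^{-\sigma_n},\qquad e=\frac1N\sum_{i=1}^N(f-\beta_i)G(\cdot-z_i).\tag{13}$$

Let $n\ge2$ and $\sigma=\sigma_{n-1}>s$. Write $Q=I\times Q'$, with points $(x,y)$ and centres $z_i=(x_i,y_i)$. The operators $L$ and $A_f$ act on $x$. Take any $\varepsilon>\|e\|_Q$. We must show $\varepsilon\gtrsim N^{-\sigma_n}$, and we may assume that $\varepsilon$ is small.

*Step 1: choice of a scale.* For some $y$ we have $\|e(\cdot,y)\|_I\lesssim\varepsilon$. On this line the system has weights $G(y-y_i)/N$, whose sum is $\asymp1$. By Lemma 5 there is $H\asymp\varepsilon^{1/q}$ such that the gaps between the $x_i$ of length at most $H$ have total length $\gtrsim1$.

Put $\delta=(\sigma-s)/(\sigma+1)\in(0,1)$. Since $\sum_j2^{-j\delta}<\infty$, there is $h=2^{-j}H$ with $j\ge1$ such that the gaps with length in $(h,2h]$ have total length $\gtrsim(h/H)^\delta$. Their number is therefore $\gtrsim1/W$, where

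$$W=h(H/h)^\delta,\qquad h\le W\le H.$$

*Step 2: choice of a slab.* Group these gaps into consecutive disjoint pairs. The convex hulls of the pairs are disjoint open intervals, and there are $\gtrsim1/W$ of them. By averaging, one hull $U$ satisfies

$$|U|\lesssim W,\qquad K:=\#\{i:x_i\in U\}\lesssim WN,\qquad\|e\|_{U\times Q'}\lesssim W\varepsilon.\tag{14}$$

Distinct gaps are separated by a centre, so $K\ge1$.

*Step 3: the rules in the slab approximate a slice of $f$.* Choose $\phi\in C_c^\infty(U)$ equal to one between the two gaps of the pair, with $|D^j\phi|\lesssim h^{-j}$. Let $\Psi(x)=(A_fv)(x,\cdot)$. Testing $Le$ against $\phi$ gives the following identity between functions on $Q'$:

$$\frac1N\sum_{x_i\in U}(f(x_i,\cdot)-\beta_i)G(\cdot-y_i)=\int e\,L\phi\,dx-\int\phi\Psi\,dx.\tag{15}$$

Inequality (11) applies to each $y$-derivative of $e$. So the first integral has norm $O(h^{-s}W\varepsilon)$ on $Q'$.

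For the second integral, recall that $g,\dots,g^{(m-1)}$ are bounded and Lipschitz on each half-line. Therefore, for almost all $x,x'\in U$,

$$\|\Psi(x)-\Psi(x')\|_{Q'}\lesssim|U|+K/N\lesssim W.$$

Let $\chi\ge0$ be a bump of integral one and scale $h$ in one gap of the pair. Then $\int\chi\Psi\,dx=\int eL\chi\,dx$, which has norm $O(h^{-q}W\varepsilon)$. It follows that $\|\Psi(x)\|_{Q'}\lesssim W(1+\varepsilon h^{-q})$ almost everywhere in $U$.

Fix $\xi\in U$. Replacing every $f(x_i,\cdot)$ in (15) by $f(\xi,\cdot)$ costs $O(WK/N)=O(W^2)$. Since $h\le W$ and $\varepsilon h^{-q}\gtrsim1$, we obtain

$$\Big\|\frac1N\sum_{x_i\in U}(f(\xi,\cdot)-\beta_i)G(\cdot-y_i)\Big\|_{Q'}\lesssim W^2\varepsilon h^{-q}.\tag{16}$$

*Step 4: induction.* By (13) in dimension $n-1$ and by (14), the left side of (16) is at least a constant times

$$\frac KN\,K^{-\sigma}\gtrsim W^{1-\sigma}N^{-\sigma}.$$

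The choice of $\delta$ gives $W^{1+\sigma}h^{-q}=H^{\sigma-s}$. Hence

$$N^{-\sigma}\lesssim\varepsilon H^{\sigma-s}\asymp\varepsilon^{(\sigma+1)/q}.$$

By (4), this is $\varepsilon\gtrsim N^{-\sigma_n}$. $\square$

Step 4 uses the fact that $K$ rules have mass $K/N$, which fails for free weights. In that case we show that high accuracy forces the mass to spread over many small cubes.

**Lemma 6.** *Let $0<\gamma'<\gamma\le1$ and $\rho=N^{-\gamma'}$. Consider a sequence of weighted systems with $N\to\infty$, with targets in an admissible family on $Q$, and with $\|e\|_Q\lesssim N^{-s-\gamma}$. Then*

$$\mathcal D(z)=\rho^{-n}\mu(z+[-\rho,\rho]^n)$$

*does not tend to zero in measure on $Q$.*

*Proof.* For $n=1$, apply Lemma 3 with $h=N^{-1-\eta}$, where $0<s\eta<\gamma-\gamma'$. The gaps shorter than $h$ have total length $o(1)$. On the other gaps, the integral of $|A_fv|$ is $o(\rho)$. The claim follows from Lemma 4.

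Let $n\ge2$, assume the claim for $n-1$, and suppose that $\mathcal D\to0$ in measure. Use the notation $Q=I\times Q'$ as before. Fix $\gamma''\in(\gamma',\gamma)$ and put $h=N^{-\gamma''}$. Take a smooth $\phi\ge0$ of integral one, supported in $[-2,2]$ and positive on $[-1,1]$. Let $\phi_h=h^{-1}\phi(\cdot/h)$, and let $\Phi_h$ be its tensor power in $y$. Define measures on $Z$ and their masses by

$$\mu_y=\sum_iw_i\Phi_h(y-y_i)\delta_{x_i},\qquad\theta(y)=\mu_y(Z).$$

We shall find $y$ such that $\mu_y/\theta(y)$ contradicts Lemma 4.

*Step 1: the mass of $\mu_y$.* Choose $x$ with $\|e(x,\cdot)\|_{Q'}\lesssim N^{-s-\gamma}$. The normalized weights on this slice are comparable to the $w_i$. Apply the induction hypothesis with $\gamma''$ in place of $\gamma'$. Along a subsequence, and for some $c>0$, it gives $\theta\ge c$ on a subset of $Q'$ of measure at least $c$.

Let $d(x,y)=\rho^{-1}\mu_y([x-\rho,x+\rho])$. For large $N$, the average of $d(x,\cdot)$ over the cube of side $\rho$ centred at $y$ is at most $\mathcal D(x,y)$. By Jensen's inequality,

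$$\int_Q\min(1,d)\le\int_Q\min(1,\mathcal D)+O(\rho)\longrightarrow0.\tag{17}$$

*Step 2: the equation for $\mu_y$.* We prove that

$$\rho^{-1}A_{f(\cdot,y)}(g*\mu_y)(x)\longrightarrow0\quad\text{in measure on }Q.\tag{18}$$

Let $\lambda=N^{(\gamma-\gamma'')/(2s)}$. Throughout this step we discard the points within $\max(2h,1/\lambda)$ of $\partial Q$, which form a set of measure $o(1)$.

For $y_i\in Q'$, put $a_i=A_{f(\cdot,y_i)}g(\cdot-x_i)$. This function has uniformly bounded derivatives of every order on either side of $x_i$. The function

$$T(x,y)=\sum_iw_ia_i(x)\Phi_h(y-y_i)$$

differs from $A_{f(\cdot,y)}(g*\mu_y)(x)$ by $O(h\theta(y))$. This difference has integral $O(h)$, so it suffices to prove that $T/\rho\to0$ in measure.

By the Leibniz rule, inside $Q$ we have

$$L_1\cdots L_ne=(\text{atoms at the }z_i)+\sum_iw_ia_i(x)\delta_{y_i}(y)+R.\tag{19}$$

Here $R$ is a finite sum of smooth multiples of derivatives $D^\alpha v$, with $|\alpha|_\infty\le m$ and $\alpha_j\le m-1$ for some $j\ge2$. The $j$-th partial derivative of such a term is a measure of uniformly bounded total variation.

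Let $l_*=\lceil2\log_2N\rceil$. For $l=(l_2,\dots,l_n)$ with $0\le l_j<l_*$, define

$$h_j=2^{-l_j}h,\qquad\pi_l=\prod_jh_j,\qquad\Delta_l=\bigotimes_j(\phi_{h_j}-\phi_{h_j/2}),$$

$$T_l(x,y)=\sum_iw_ia_i(x)\Delta_l(y-y_i).$$

Outside a set of measure $O(1/N)$, no coordinate of $y$ is within $2N^{-2}$ of the corresponding coordinate of a centre. There, telescoping gives $T=\sum_lT_l$.

If $N\pi_l\le1/\lambda$, then $T_l=0$ outside a set of measure $O(1/\lambda)$.

Otherwise put $\ell=(\lambda^2N\pi_l)^{-1}<1/\lambda$. Outside a set of measure $O(\lambda^{-2})$, the box centred at $(x,y)$ with half-sides $\ell,2h_2,\dots,2h_n$ contains no centre. Fix an integer $M$, independent of $N$, with $\lambda^{-M}\le h$. Take a smooth $\chi$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,M-1$. Convolve (19) with $\ell^{-1}\chi(\cdot/\ell)\otimes\Delta_l$. On the set where the box is empty, the atoms contribute nothing, and the other terms are estimated in $L^1$ as follows.

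- The left side is $O((\ell\pi_l)^{-s}\|e\|_Q)=O(\lambda^{2s}N^{-\gamma})=O(h)$, by integration by parts as in (11).
- The term $R$ contributes $O(h)$. Indeed, $\phi_{h_j}-\phi_{h_j/2}$ is the derivative of a function supported in $[-2h_j,2h_j]$ with $L^1$ norm $O(h_j)$.
- By Taylor's formula, the remaining term differs from $T_l$ by $O(\ell^M\sum_iw_i|\Delta_l(y-y_i)|)$, whose integral is $O(h)$.

There are $O(\log^{n-1}N)$ indices $l$. Hence, outside a set of measure $o(1)$, the integral of $|T|$ is $O(h\log^{n-1}N)=o(\rho)$. This proves (18).

*Step 3: conclusion.* By Step 1, (18) and Fubini's theorem, we can choose points $y$ with $\theta(y)\ge c$ along which both $d(\cdot,y)$ and the function in (18) tend to zero in measure on $I$. The functions $f(\cdot,y)$ and the probability measures $\mu_y/\theta(y)$ contradict Lemma 4. $\square$

**Proof of Theorem 2, point b.** Let $n\ge2$. We may assume $1/n<\gamma\le1$. Since $E_N^W(f)$ is nonincreasing, failure of the bound gives systems with $N\to\infty$ and $\|e\|_Q\lesssim N^{-s-\gamma}$. Choose $\gamma'\in(1/n,\gamma)$. The support of $\mathcal D$ then has measure at most $N(2\rho)^n\to0$, contradicting Lemma 6. $\square$

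**Proof of the remaining claims of Theorems 1 and 4.** Apply (12) with $h=\delta/N$, $0<\delta\le1$, on every line in direction $j$, and integrate over the lines. For a network this gives

$$\|L_jf\|_{L^1(C)}\lesssim\delta^{-s}N^s\|e\|_C+\delta.$$

A small fixed $\delta$ proves the lower bound in Theorem 1.

For a weighted system, the same inequality holds with $L_j(fv)-fL_jv$ on the left. Suppose that $N^s\|e\|_C\to0$ along a sequence. Then these functions tend to zero in $L^1(C)$. Taking a weak limit of the measures, as in Lemma 4, gives (5).

Finally, assume (5) and consider a line in direction $j$ on which the derivatives of $f$ of orders $1,\dots,m-1$ vanish at $x_0$. The integral of $|L_j(fv)-fL_jv|$ along a line depends continuously on the line, so (5) holds on this one. Along it, $\nu=Lv$ is a finite positive measure. The function $U=(f-f(x_0))v$ satisfies $LU=(U/v)\nu$ and $U=O(|x-x_0|^m)$.

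Let $\kappa\in\mathcal K$ be defined by $L(\kappa1_{(0,\infty)})=\delta_0$, so that $|\kappa(x)|\lesssim x$ on $[0,1]$. For $x>x_0$,

$$U(x)=\int_{(x_0,x)}\kappa(x-z)\frac{U(z)}{v(z)}\,d\nu(z),$$

because the difference of the two sides belongs to $\mathcal K$ and has a zero of order $m$. This equation forces $U=0$ on successive intervals of a fixed small length. The same argument applies for $x<x_0$. So $f$ is constant on the line, which proves the last claim of Theorem 4. $\square$
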